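# Sharp Inverse Bounds for the FB System of Second-Order Cone Programs and Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Bi, and Chen proved that, at a local minimizer of a second-order cone program satisfying Robinson's constraint qualification, Clarke's Jacobian of the Fischer–Burmeister (FB) system is nonsingular exactly when the Karush–Kuhn–Tucker (KKT) point is strongly regular. We ask how large the inverses can be in terms of the modulus $\ell$ of strong regularity. At every strongly regular KKT point of a program over a symmetric cone, $\ell$ is the larger of two explicit matrix norms, and the largest inverse norm over Clarke's Jacobian lies between $\ell$ and $3\ell$. For monotone variational inequalities over products of second-order cones, the worst case has order $\ell^{3/2}$ over the B-subdifferential of the FB system and $\ell^2$ over Clarke's Jacobian. The constants are absolute, and both exponents are attained on one three-dimensional cone.

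## 1. Introduction

Consider the nonlinear second-order cone program (SOCP)

$$\min f(\zeta)\quad\text{s.t.}\quad h(\zeta)=0,\quad g(\zeta)-x=0,\quad x\in\mathcal K, \tag{1}$$

where $f,g,h$ are twice continuously differentiable and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$ is a product of second-order cones (SOCs). Where stated, $\mathcal K$ may be any symmetric cone. Put $\Gamma:=\{(x,y)\in\mathcal K\times\mathcal K:\langle x,y\rangle=0\}$. With $F=\nabla f$, the KKT conditions are

$$F(\zeta)+\mathcal Jh(\zeta)^T\mu+\mathcal Jg(\zeta)^Ts=0,\quad -s-y=0,\quad h(\zeta)=0,\quad g(\zeta)-x=0,\quad (x,y)\in\Gamma. \tag{2}$$

For a general $C^1$ mapping $F$, (2) is the KKT system of a variational inequality. With $\xi=(\zeta,x,\mu,s)$ and $C\xi=x$, it is an instance of

$$\Phi(\xi)-C^Ty=0,\qquad (C\xi,y)\in\Gamma, \tag{3}$$

where $\Phi:\mathbb R^N\to\mathbb R^N$ is $C^1$ and $CC^T=I$. The natural residual (NR) and FB functions are

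$$\phi_{\rm NR}(x,y):=x-\Pi_{\mathcal K}(x-y),\qquad \phi_{\rm FB}(x,y):=x+y-\sqrt{x^2+y^2}.$$

Replacing the inclusion in (3) by $\phi(C\xi,y)=0$ gives the systems $E_{\rm NR}(\omega)=0$ and $E_{\rm FB}(\omega)=0$ in $\omega=(\xi,y)$.

Fix a solution $\bar\omega=(\bar\xi,\bar y)$, and put $\bar x=C\bar\xi$ and $M=\mathcal J\Phi(\bar\xi)$. We call the problem *symmetric* if $M=M^T$. We call it *monotone* if, for some symmetric orthogonal $\Sigma$ with $C\Sigma=C$,

$$\langle\Sigma\xi,M\xi\rangle\ge0\quad\forall\xi. \tag{4}$$

For (2), let $H$ be the derivative of the first equation with respect to $\zeta$. The problem is symmetric when $H$ is, hence at every KKT point of (1). Taking $\Sigma=\operatorname{diag}(I,I,-I,-I)$ shows that it is monotone when $H+H^T\succeq0$, for example when $F$ is monotone and $g,h$ are affine.

Building on [3, 4], Pan, Bi, and Chen [1] studied local minimizers of (1) under Robinson's constraint qualification. They proved that strong regularity [2] is equivalent to the nonsingularity of Clarke's Jacobian of $E_{\rm FB}$. Related equivalences hold for the FB systems of semidefinite programs [5] and polyhedral variational inequalities [6], and for other residuals [7, 8]. Recent work relates strong regularity to the Aubin property [9, 10]. These equivalences are qualitative, whereas the constant in the quadratic convergence estimate for Newton's method is proportional to a bound on the inverse Jacobians. This leads to our question: *how much worse conditioned than the problem itself can the FB Newton equations be?*

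The closest quantitative results known to us are of two kinds. Chen and Xiang [11] bound the Lipschitz constants of P-matrix linear complementarity problems by inverse norms of generalized Jacobians, and evaluate the bound for symmetric positive definite matrices. Also, $\|\phi_{\rm FB}\|$ and $\|\phi_{\rm NR}\|$ agree up to absolute factors [12, 13]. One might therefore expect the FB system to lose only a constant factor.

We show that this is true for symmetric problems and false for monotone ones. For products of SOCs, the worst-case orders of the inverse norms as $\ell\to\infty$ are as follows.

| Set of matrices | Symmetric | Monotone |
|---|---|---|
| $\partial_BE_{\rm NR}(\bar\omega)$ | $\ell$ | $\ell$ |
| $\partial_BE_{\rm FB}(\bar\omega)$ | $\ell$ | $\ell^{3/2}$ |
| $\partial E_{\rm NR}(\bar\omega)$ or $\partial E_{\rm FB}(\bar\omega)$ | $\ell$ | $\ell^2$ |

The first column holds for all symmetric cones, without local optimality (Theorem 9). The second is proved in Theorems 12 and 13. No constant depends on the dimension, the number of cones, or the data.

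Our starting points are the contraction property and the inclusion in [1, Lemmas 4 and 14]. The exponent $3/2$ arises from a comparison of two kinds of linear equations. The kernel of an FB Jacobian is given by an equation of Alizadeh–Haeberly–Overton type [15, 16], which we approximate by a Nesterov–Todd scaling [17].

Throughout, norms are Euclidean or spectral, $\gamma:=(1+\sqrt5)/2$, and $c$ denotes positive absolute constants whose values may change. For a self-adjoint $P$ with $0\preceq P\preceq I$, we write

$$\Lambda(P):=\{(u,v):(I-P)u+Pv=0\}=\{(Pd,Pd-d):d\text{ arbitrary}\}.$$

## 2. Preliminary Results

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb V$ with unit $e$. The operators $L_xy:=x\circ y$ are self-adjoint. We use the spectral and Peirce decompositions and the following facts [18, 19].

- The operators $Q_x:=2L_x^2-L_{x^2}$ and $\exp(L_x)$ map $\mathcal K$ into itself, and $Q_xe=x^2$.
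- If $z\in\operatorname{int}\mathcal K$, then $Q_z\succ0$ and $Q_z^{-1}=Q_{z^{-1}}$.
- The two members of a pair in $\Gamma$ share a Jordan frame.

If $G$ is self-adjoint and $G\mathcal K=\mathcal K$, then $(x,y)\mapsto(Gx,G^{-1}y)$ preserves $\Gamma$.

Clarke's Jacobian $\partial$ is the convex hull of the B-subdifferential $\partial_B$ [20]. It is unchanged if a null set of points is discarded in forming the limits [21]. The elements of $\partial E(\bar\omega)$ and $\partial_BE(\bar\omega)$ are the matrices

$$W=\begin{bmatrix}M&-C^T\\ UC&V\end{bmatrix}$$

with $[U\ V]$ in $\partial\phi(\bar x,\bar y)$ and $\partial_B\phi(\bar x,\bar y)$, respectively. We write $W_P$ when $[U\ V]=[I-P\ \ P]$.

From now on $\omega=(\xi,y)$ denotes an increment, and $\eta=(\delta,\alpha)$ a perturbation.

**Definition 1.** The solution $\bar\omega$ is *strongly regular* if the solution map $\eta\mapsto\omega$ of

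$$M\xi-C^Ty=\delta,\qquad(\bar x+C\xi+\alpha,\ \bar y+y)\in\Gamma \tag{5}$$

has a single-valued Lipschitz localization around $\eta=0$, $\omega=0$. Its Lipschitz modulus at $0$ is denoted by $\ell$, and $\ell=\infty$ if there is no such localization. We let $\kappa^C_{\rm FB}$ and $\kappa^B_{\rm FB}$ be the suprema of $\|W^{-1}\|$ over $\partial E_{\rm FB}(\bar\omega)$ and $\partial_BE_{\rm FB}(\bar\omega)$, with value $\infty$ if some $W$ is singular. The numbers $\kappa^C_{\rm NR}$ and $\kappa^B_{\rm NR}$ are defined likewise.

For (2), this is strong regularity of the generalized equation (141) in [1].

The next lemma is [1, Lemma 4] for SOCs; see also [22]. We give a proof valid in every algebra.

**Lemma 2.** *The map $z(x,y):=\sqrt{x^2+y^2}$ is nonexpansive. Where $z\in\operatorname{int}\mathcal K$, its derivative is $T=L_z^{-1}[L_x\ \ L_y]$.*

*Proof.* The formula follows by differentiating $z^2=x^2+y^2$. The operator $Q_z^{-1}(Q_x+Q_y)$ preserves $\mathcal K$ and fixes $e$. It therefore preserves the order interval $[-e,e]$ and has spectral radius at most one. Hence $Q_x+Q_y\preceq Q_z$. Adding $L_{x^2}+L_{y^2}=L_{z^2}$ gives $L_x^2+L_y^2\preceq L_z^2$, that is, $TT^T\preceq I$. Finally, $z$ is continuous, and a generic segment meets $\{\det(x^2+y^2)=0\}$ in finitely many points. ∎

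Let $\mathcal T$ be the paratingent cone of $\Gamma$ at $(\bar x,\bar y)$. It is the closed cone of all limits of $(p^k-q^k)/t_k$, where $t_k\downarrow0$ and $p^k,q^k\in\Gamma$ tend to $(\bar x,\bar y)$. We shall repeatedly consider the relations

$$M\xi-C^Ty=\delta,\qquad u=C\xi+\alpha,\qquad v=y. \tag{6}$$

The following is a form of Kummer's criterion [14].

**Lemma 3.** *The number $\ell\in[0,\infty]$ is the least constant such that $\|\omega\|\le\ell\|\eta\|$ whenever (6) holds with $(u,v)\in\mathcal T$.*

*Proof.* The graph of the solution map of (5) is the image of $\mathbb R^N\times\Gamma$ under an injective affine map. Its paratingent cone at the origin is therefore given by (6) with $(u,v)\in\mathcal T$. Thus the least constant is the upper limit of $\|\omega-\omega'\|/\|\eta-\eta'\|$ over pairs of graph points tending to the origin.

If this limit is finite, the projection of the graph onto the $\eta$-space is locally injective. Since $(x,y)\mapsto x-y$ is a homeomorphism of $\Gamma$ onto $\mathbb V$, the graph is a manifold of the same dimension as that space. By invariance of domain, the projection is locally open. This gives the localization and its modulus. ∎

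## 3. Generalized Jacobians at a Complementary Pair

Put $\bar z=\bar x+\bar y$, and let $\mathbb V=\mathbb V_1\oplus\mathbb V_{1/2}\oplus\mathbb V_0$ be the Peirce decomposition for the support idempotent of $\bar z$. Then $\mathbb V_0=\ker L_{\bar z}$ is a subalgebra. The operators $L_{\bar x}$ and $L_{\bar y}$ commute, preserve this decomposition, and have product zero on $\mathbb V_{1/2}$.

Let $I_0$ be the orthogonal projector onto $\mathbb V_0$, and write $u_0=I_0u$. With $\dagger$ denoting the Moore–Penrose inverse, define

$$P_\theta:=L_{\bar z}^\dagger L_{\bar x}+\theta I_0\qquad(0\le\theta\le1).$$

Then $(u,v)\in\Lambda(P_\theta)$ if and only if $(1-\theta)u_0+\theta v_0=0$ and

$$L_{\bar y}u+L_{\bar x}v=0. \tag{7}$$

**Lemma 4.** *Let $[U\ V]\in\partial\phi_{\rm FB}(\bar x,\bar y)$ and $r=Uu+Vv$. Then*

(a) *$T:=[I-U\ \ I-V]$ satisfies $\|T\|\le1$, and $\|(U+V)^{-1}\|\le1+1/\sqrt2$;*

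(b) *$(u-r,v-r)$ satisfies (7);*

(c) *$2\langle(u-r)_0,(v-r)_0\rangle\le\|r\|^2$.*

*Proof.* Part (a) follows from Lemma 2, because $\|2I-U-V\|\le\sqrt2$. The identity $L_zT=[L_x\ \ L_y]$ passes to limits and convex combinations. It gives $L_{\bar z}(u+v-r)=L_{\bar x}u+L_{\bar y}v$, which is (b).

For (c), take a point near $(\bar x,\bar y)$ with $z\in\operatorname{int}\mathcal K$. Let $e'$ be the spectral idempotent of $z$ for the eigenvalues near the positive eigenvalues of $\bar z$. The operator $L_z$ preserves the Peirce spaces of $e'$, and a product with an element of $\mathbb V_1(e')$ has no component in $\mathbb V_0(e')$. Passing to limits and convex combinations, we get $I_0T(\mathbb V_1\times\mathbb V_1)=\{0\}$.

Let a tilde denote removal of the $\mathbb V_1$-component. The last identity and (b) give $\tilde r=U\tilde u+V\tilde v$. By (a), $\|\tilde u+\tilde v-\tilde r\|^2\le\|\tilde u\|^2+\|\tilde v\|^2$, or equivalently

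$$2\langle\tilde u-\tilde r,\tilde v-\tilde r\rangle\le\|\tilde r\|^2.$$

On each joint eigenspace of $L_{\bar x},L_{\bar y}$ in $\mathbb V_{1/2}$, exactly one of the two operators vanishes. By (b), one of $u-r$ and $v-r$ has zero component there. Thus $\mathbb V_{1/2}$ contributes nothing to the inner product. ∎

Let $\Gamma_0=\Gamma\cap(\mathbb V_0\times\mathbb V_0)$ and $\mathcal D=\operatorname{cl}(\Gamma_0-\Gamma_0)$. For a product algebra, $\mathcal D$ is the product of the corresponding sets $\mathcal D_j$ of the factors.

**Lemma 5.**

(a) *If $(u,v)$ satisfies (7) and $(u_0,v_0)\in\mathcal D$, then $(u,v)\in\mathcal T$. In particular, $\Lambda(P_\theta)\subseteq\mathcal T$ for all $\theta\in[0,1]$.*

(b) *$\Lambda(P)\subseteq\mathcal T$ for every $P\in\partial_B\Pi_{\mathcal K}(\bar x-\bar y)$. Each element of $\mathcal T$ lies in $\Lambda(P)$ for some $P\in\partial\Pi_{\mathcal K}(\bar x-\bar y)$.*

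(c) *$\partial\phi_{\rm NR}(\bar x,\bar y)\subseteq\partial\phi_{\rm FB}(\bar x,\bar y)$.*

*Proof.* Write $w_\pm=\Pi_{\mathcal K}(\pm w)$.

(a) With $k=L_{\bar z}^\dagger(u-v)$, (7) gives $u=u_0+L_k\bar x$ and $v=v_0-L_k\bar y$. For $(p,q),(p',q')\in\Gamma_0$ and $t>0$, both

$$\big(e^{tL_k}(\bar x+tp),\ e^{-tL_k}(\bar y+tq)\big)\quad\text{and}\quad(\bar x+tp',\ \bar y+tq')$$

belong to $\Gamma$. Divide their difference by $t$, let $t\downarrow0$, and use the closedness of $\mathcal T$. The second assertion follows from

$$(\theta d,(\theta-1)d)=(\theta d_+,(1-\theta)d_-)-(\theta d_-,(1-\theta)d_+),\qquad d\in\mathbb V_0.$$

(b) We have $\Gamma=\{(w_+,w_+-w):w\in\mathbb V\}$. The first assertion follows by taking difference quotients at points of differentiability. The second follows from the mean value theorem [20, Proposition 2.6.5] and upper semicontinuity of Clarke's Jacobian.

(c) We argue as in [1, Lemma 14]. For invertible $w$, the derivative of $\Pi_{\mathcal K}$ is $P=L_{|w|}^{-1}L_{w_+}$, and $\mathcal J\phi_{\rm FB}(w_+,w_-)=[I-P\ \ P]$. Let $w\to\bar x-\bar y$ and take convex hulls. ∎

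For an SOC $\mathcal K^n$ with $n\ge2$, a unit vector $e_1\in\mathbb R^{n-1}$ determines *adapted coordinates* $x=(x_1,x_2,x_3)$. Here $x_1,x_3$ are the coordinates along $f_1=(1,e_1)/\sqrt2$ and $f_3=(1,-e_1)/\sqrt2$, and $x_2$ is the component orthogonal to both. In these coordinates,

$$\mathcal K^n=\{x:x_1,x_3\ge0,\ 2x_1x_3\ge\|x_2\|^2\}.$$

The next proposition is the source of the exponent $3/2$.

**Proposition 6.** *Let $\mathcal K$ be a product of SOCs, let $[U\ V]\in\partial_B\phi_{\rm FB}(\bar x,\bar y)$, and suppose $Uu+Vv=0$. For every $\lambda\ge1$ there is a self-adjoint $P$ with $0\preceq P\preceq I$ and $\Lambda(P)\subseteq\mathcal T$ such that*

$$\|(I-P)u+Pv\|_P^2\le-640\lambda\langle u,v\rangle+\frac{\|u\|^2+\|v\|^2}{8\lambda^2}, \tag{8}$$

*where $\|r\|_P^2:=\langle r,(P(I-P)+\lambda^{-2}I)^{-1}r\rangle$.*

*Proof.* We choose $P$ block by block, so that Lemma 5(a) applies, and add the resulting inequalities. In each block $\langle u_j,v_j\rangle\le0$ by Lemma 4(a).

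If $n_j=1$ or $(\bar x_j,\bar y_j)\ne(0,0)$, the block's part of $\mathbb V_0$ has dimension at most one. By Lemma 4(b) and (c), $(u_j,v_j)$ lies in that block's $\Lambda(P_\theta)$ for some $\theta$. The left side of (8) is then zero.

It remains to treat a block with $n_j\ge2$ and $\bar x_j=\bar y_j=0$. We drop the index $j$, and call $P$ *admissible* if $0\preceq P\preceq I$ and $\Lambda(P)\subseteq\mathcal D$. The admissible matrices form a compact set.

*Step 1. Reduction to a smooth point.* By [1, Corollary 10], $[U\ V]$ is a limit of Jacobians $[U^k\ V^k]$ at points with $z\in\operatorname{int}\mathcal K$. By continuity of the Jacobian, we may take both members of these points invertible. Subtracting $(U^k+V^k)^{-1}(U^ku+V^kv)\to0$ from $u$ and $v$ gives a vector in the kernel of $[U^k\ V^k]$. By compactness, it suffices to prove (8) when $[U\ V]=\mathcal J\phi_{\rm FB}(x,y)$ with $x,y$ invertible.

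Put $a=z-x$ and $b=z-y$. Then $a\circ u+b\circ v=0$. Since the square root preserves the cone order [22] and $x^2,y^2\in\operatorname{int}\mathcal K$, we have $a,b\in\operatorname{int}\mathcal K$. Also $2a\circ b=(x+y-z)^2\in\mathcal K$.

The assertion is unchanged by the exchange $(a,u,P)\leftrightarrow(b,v,I-P)$. We may therefore apply Lemma A.1 of the Appendix. It gives adapted coordinates and numbers $0<\rho_1\le\rho_2\le\rho_3$ with

$$\sum_{i=1}^3\mathcal E_i\le-160\langle u,v\rangle,\qquad \mathcal E_i:=\|u_i\|^2/\rho_i+\rho_i\|v_i\|^2. \tag{9}$$

*Step 2. A family of admissible matrices.* Let $P$ act on component $i$ as $\sigma_i/(1+\sigma_i)$, where $\sigma_i>0$ and $\sigma_2^2=\sigma_1\sigma_3$. The matrix $G$ acting as $\sqrt{\sigma_i}$ preserves $\mathcal K$, and

$$\Lambda(P)=\{(-Gw,G^{-1}w):w\in\mathbb R^n\}.$$

Since $(-w,w)=(w_-,w_+)-(w_+,w_-)$, this $P$ is admissible. So are the limiting cases $\sigma=(0,0,t)$, $(0,t,\infty)$, and $(t,\infty,\infty)$ with $t>0$.

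Component $i$ contributes

$$\frac{\|u_i+\sigma_iv_i\|^2}{\sigma_i+\lambda^{-2}(1+\sigma_i)^2}$$

to the left side of (8), interpreted as a limit if $\sigma_i=\infty$. This is at most $4\lambda\mathcal E_i+(\|u_i\|^2+\|v_i\|^2)/(8\lambda^2)$ in each of the following situations:

- (i) $1/(2\lambda)\le\sigma_i/\rho_i\le2\lambda$;
- (ii) $\rho_i\le1/\lambda$ and $\sigma_i\le1/(4\lambda^2)$;
- (iii) $\rho_i\ge\lambda$ and $\sigma_i\ge4\lambda^2$.

To see this, bound the denominator below by $\sigma_i$, $\lambda^{-2}$, and $\lambda^{-2}\sigma_i^2$, respectively, and use $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$.

*Step 3. Choice of $\sigma$.* If $\rho_2\le1/\lambda$, take $\sigma=(0,0,\rho_3)$. If $\rho_2\ge\lambda$, take $\sigma=(\rho_1,\infty,\infty)$. Otherwise $1/\lambda<\rho_2<\lambda$, and we take

$$\sigma=\begin{cases}(1,1,1),&\rho_1>1/\lambda,\ \rho_3<\lambda,\\ (0,\rho_2,\infty),&\rho_1\le1/\lambda,\ \rho_3\ge\lambda,\\ \big(1/(4\lambda^2),\ \sqrt{\rho_3/(4\lambda)},\ \lambda\rho_3\big),&\rho_1\le1/\lambda,\ \rho_3<\lambda,\\ \big(\rho_1/\lambda,\ \sqrt{4\lambda\rho_1},\ 4\lambda^2\big),&\rho_1>1/\lambda,\ \rho_3\ge\lambda.\end{cases}$$

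In the third line, $1/\lambda<\rho_2\le\rho_3<\lambda$ gives $1/(2\lambda)\le\sigma_2/\rho_2\le\lambda/2$. In the fourth, similarly, $2/\lambda\le\sigma_2/\rho_2\le2\lambda$. Thus every component satisfies (i), (ii), or (iii), and (9) yields (8). ∎

## 4. Bounds for the Inverses

We first record a change of variables. If $M\xi-C^Ty=\delta$ and $r\in\mathbb V$, then

$$\omega':=(\xi,y-r),\qquad\eta':=(\delta+C^Tr,-r) \tag{10}$$

satisfy (6) with $(u,v)=(C\xi-r,y-r)$. Moreover, $\|\eta'\|\le\gamma\|(\delta,r)\|$, since $\gamma$ is the norm of $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$.

**Lemma 7.** *For every symmetric cone and every $M$, we have $\ell\le\kappa^C_{\rm NR}\le\kappa^C_{\rm FB}$. If $\ell<\infty$ and $\Lambda(P)\subseteq\mathcal T$, then $\|W_P^{-1}\|\le\gamma\ell+1$. In particular, $\kappa^B_{\rm NR}\le\gamma\ell+1$.*

*Proof.* Suppose (6) holds with $(u,v)\in\mathcal T$. Lemma 5(b) gives $W_P\in\partial E_{\rm NR}(\bar\omega)$ with $W_P\omega=(\delta,-(I-P)\alpha)$. Hence $\ell\le\kappa^C_{\rm NR}$ by Lemma 3. Lemma 5(c) gives the second inequality.

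If $W_P\omega=(\delta,r)$, then $(C\xi-r,y-r)\in\Lambda(P)$. When $\Lambda(P)\subseteq\mathcal T$, Lemma 3 applied to (10) gives $\|\omega\|\le\gamma\ell\|(\delta,r)\|+\|r\|$. ∎

For nonsingular $W$, put $S_W:=W^{-1}\operatorname{diag}(I,-U)$. This matrix maps $\eta$ to the solution of (6) with $Uu+Vv=0$. If $\ell<\infty$, every $W_{P_\theta}$ is nonsingular. We write $S_-$ and $S_+$ for the matrices $S_W$ belonging to $\theta=0$ and $\theta=1$.

**Proposition 8.** *Let $M=M^T$ and $\ell<\infty$, and put $\ell_*=\max\{\|S_-\|,\|S_+\|\}$. Whenever (6) and (7) hold,*

$$\|\omega\|^2\le\ell_*^2\|\eta\|^2+2\ell_*\langle u_0,v_0\rangle. \tag{11}$$

*Proof.* For two solutions of (6), the symmetry of $M$ gives

$$\langle\eta,\omega'\rangle-\langle\eta',\omega\rangle=\langle u,v'\rangle-\langle u',v\rangle.$$

The right side vanishes on each $\Lambda(P)$, so $S_\pm$ are symmetric. They are nonzero, so $\ell_*>0$.

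Define $Jw=(0,w)$ for $w\in\mathbb V_0$, and put $B=-J^TS_-J$. If (6) and (7) hold, then $(u-u_0,v)\in\Lambda(P_0)$. Consequently,

$$\omega=S_-(\eta-Ju_0),\qquad v_0=J^TS_-\eta+Bu_0. \tag{12}$$

Conversely, each choice of $\eta$ and $u_0$ gives a solution of (6) and (7) by (12).

We claim that $B\succ0$. Otherwise $Bw=-tw$ for some $w\ne0$ and $t\ge0$. Taking $\eta=0$ and $u_0=w$ then gives a nonzero null vector of $W_{P_\theta}$ with $\theta=1/(1+t)$, which is impossible.

Put $Y=S_-JB^{-1/2}$. Setting $v_0=0$ in (12) shows that $S_+=S_-+YY^T$. For a general solution, put $w=B^{1/2}u_0$. Then

$$\omega=S_-\eta-Yw,\qquad\langle u_0,v_0\rangle=\langle w,Y^T\eta\rangle+\|w\|^2.$$

With $p=(\omega+\ell_*\eta)/2$ and $q=(\omega-\ell_*\eta)/2$, it follows that

$$\begin{aligned}\langle p,S_+p\rangle-\langle q,S_-q\rangle&=\ell_*\langle\omega,S_-\eta\rangle+\|Y^Tp\|^2\\&=\ell_*\|\omega\|^2+\|Y^Tp+\ell_*w\|^2-\ell_*^2\langle u_0,v_0\rangle.\end{aligned}$$

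The left side is at most $\ell_*(\|\omega\|^2+\ell_*^2\|\eta\|^2)/2$. This proves (11). ∎

We can now settle the symmetric case.

**Theorem 9.** *Let $\mathcal K$ be any symmetric cone, let $M=M^T$, and let $\bar\omega$ be strongly regular. Then every element of $\partial E_{\rm FB}(\bar\omega)$ is nonsingular, and*

$$\ell=\max\{\|S_-\|,\|S_+\|\}=\max_{W\in\partial E_{\rm FB}(\bar\omega)}\|S_W\|, \tag{13}$$

$$\ell\le\kappa^C_{\rm NR}\le\kappa^C_{\rm FB}\le\gamma\ell+\tfrac43. \tag{14}$$

*For the KKT system (2), $\ell\ge1$, and hence $\ell\le\kappa^C_{\rm FB}<3\ell$.*

*Proof.* Let $W\omega=(\delta,r)$ with $W\in\partial E_{\rm FB}(\bar\omega)$. Apply Proposition 8 to (10), using Lemma 4(b) and (c). This gives $\|\omega'\|^2\le\ell_*^2\|\eta'\|^2+\ell_*\|r\|^2$. Thus $W$ is nonsingular and

$$\|W^{-1}\|\le\sqrt{\gamma^2\ell_*^2+\ell_*}+1\le\gamma\ell_*+\frac1{2\gamma}+1<\gamma\ell_*+\frac43.$$

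Next suppose (6) holds with $Uu+Vv=0$. Lemma 4 gives (7) and $\langle u_0,v_0\rangle\le0$, so $\|S_W\|\le\ell_*$ by (11). Lemmas 3 and 5 now yield

$$\ell\le\max_W\|S_W\|\le\ell_*\le\ell.$$

This proves (13), and (14) follows with Lemma 7.

For (2), take a nonzero $(u,v)\in\mathcal T$ and set $(x,y)=(u,v)$, with $\zeta,\mu,s,\alpha$ all zero. Then $\|\eta\|=\|\omega\|$ in (6), so $\ell\ge1$. ∎

**Example 10.** In the class (3), the coefficient $\gamma$ in (14) cannot be lowered. In the standard coordinates of $\mathcal K^3$, take $C=I$, $\bar x=(1,1,0)$, $\bar y=\rho(1,-1,0)$, and $M=\operatorname{diag}(1,1,\varepsilon-\rho)$. The first two coordinates form a nonsingular system independent of $\varepsilon$. The third satisfies

$$(\varepsilon-\rho)\xi-y=\delta,\qquad\rho\xi+y=(1+\rho)r.$$

For $S_W$, the last right side is replaced by $-\rho\alpha$. As $\varepsilon\downarrow0$, we obtain

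$$(\kappa^C_{\rm FB}/\ell)^2\to\frac{1+(1+\rho)^2}{1+\rho^2},$$

which equals $\gamma^2$ at $\rho=1/\gamma$.

We turn to monotone problems.

**Proposition 11.** *Let $\mathcal K$ be a product of SOCs, let (4) hold, and let $\ell<\infty$. Put $\lambda=\sqrt{\gamma\ell+1}$. For $[U\ V]\in\partial_B\phi_{\rm FB}(\bar x,\bar y)$ and any $\omega$, set*

$$(u,v)=(C\xi,y),\qquad(\delta,r)=W\omega,\qquad\Delta=\|u\|^2+\|v\|^2-\|u+v-r\|^2.$$

*Then $\Delta\ge0$ and*

$$\|\omega\|\le c\big(\lambda^2\|\delta\|+\lambda^2\|r\|+\lambda^{3/2}\sqrt\Delta\big). \tag{15}$$

*Proof.* Assume $\omega\neq0$.

*Step 1. An adjoint estimate.* Let $\Lambda(P)\subseteq\mathcal T$, and solve $W_P^T(p,k)=(d_1,d_2):=\omega/\|\omega\|$. That is,

$$M^Tp+C^T(I-P)k=d_1,\qquad-Cp+Pk=d_2.$$

By Lemma 7, $\|(p,k)\|\le\lambda^2$. Applying (4) to $\Sigma p$ gives $\langle\Sigma p,M^Tp\rangle\ge0$. Therefore

$$\langle k,P(I-P)k\rangle\le\langle\Sigma p,d_1\rangle+\langle d_2,(I-P)k\rangle\le\lambda^2.$$

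It follows that $\langle k,(P(I-P)+\lambda^{-2}I)k\rangle\le2\lambda^2$. Since $\|\omega\|=\langle(p,k),W_P\omega\rangle$, we obtain

$$\|\omega\|\le\lambda^2\|\delta\|+\sqrt2\,\lambda\,\|(I-P)u+Pv\|_P. \tag{16}$$

*Step 2. Choice of $P$.* Put $r'=(U+V)^{-1}r$ and $(u',v')=(u-r',v-r')$, so that $Uu'+Vv'=0$. By Lemma 4(a),

$$q(u,v):=\big(\|u\|^2+\|v\|^2-\|T(u,v)\|^2\big)^{1/2}$$

is a seminorm bounded by the Euclidean norm. We have $q(u,v)^2=\Delta$ and $q(u',v')^2=-2\langle u',v'\rangle$. Moreover,

$$q(u',v')\le\sqrt\Delta+3\|r\|,\qquad\|(u',v')\|\le\|\omega\|+3\|r\|.$$

Choose $P$ by Proposition 6 for $(u',v')$. Since $\|r'\|_P\le2\lambda\|r\|$,

$$\|(I-P)u+Pv\|_P\le2\lambda\|r\|+\sqrt{320\lambda}\,\big(\sqrt\Delta+3\|r\|\big)+\frac{\|\omega\|+3\|r\|}{\sqrt8\,\lambda}.$$

Insert this into (16). The resulting term $\|\omega\|/2$ can be moved to the left, which proves (15). ∎

**Theorem 12.** *Let $\mathcal K$ be a product of SOCs, let the problem be monotone, and let $\bar\omega$ be strongly regular. With an absolute constant $c$,*

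$$\kappa^B_{\rm FB}\le c(1+\ell)^{3/2},\qquad\kappa^C_{\rm NR}\le\kappa^C_{\rm FB}\le c(1+\ell)^2.$$

*Proof.* Let $W\in\partial E_{\rm FB}(\bar\omega)$. Define $u,v,\delta,r,\Delta$ as in Proposition 11, and put $\beta=\|W\omega\|$. By (4), $\langle u,v\rangle\ge-\|\xi\|\|\delta\|$. Hence

$$\Delta+\|r\|^2=2\langle u+v,r\rangle-2\langle u,v\rangle\le4\beta\|\omega\|. \tag{17}$$

*Case 1: $W\in\partial_BE_{\rm FB}(\bar\omega)$.* By (15) and (17),

$$\|\omega\|\le c\big(\lambda^2\beta+\lambda^{3/2}\sqrt{\beta\|\omega\|}\big).$$

Thus $\|\omega\|\le c\lambda^3\beta$.

*Case 2: $W$ is arbitrary.* Write $[U\ V]$ as a convex combination of elements $[U_i\ V_i]$ of the B-subdifferential, with corresponding quantities $r_i,\Delta_i$. The middle expression in (17) is affine in $[U\ V]$. So $\Delta_i+\|r_i\|^2\le4\beta\|\omega\|$ for some $i$. Applying (15) to that element gives

$$\|\omega\|\le c\big(\lambda^2\beta+\lambda^2\sqrt{\beta\|\omega\|}\big).$$

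Thus $\|\omega\|\le c\lambda^4\beta$. ∎

Neither exponent can be improved.

**Theorem 13.** *There are two families of monotone systems (2) over $\mathcal K^3$, with linear $F$ and $g$, no constraint $h$, and uniformly bounded data, whose zero solutions are strongly regular with $\ell\to\infty$, such that*

(a) *in the first family, $\kappa^B_{\rm FB}\ge c\,\ell^{3/2}$;*

(b) *in the second family, $\kappa^C_{\rm FB}\ge\kappa^C_{\rm NR}\ge c\,\ell^2$.*

*Proof.* Use adapted coordinates. Write $\mathfrak q(x)=2x_1x_3-x_2^2=\langle x,Zx\rangle$, where $Z$ is symmetric and orthogonal. At the origin, $\mathcal T=\mathcal D=\operatorname{cl}(\Gamma-\Gamma)$. We first show that

$$\langle u,v\rangle\le0,\qquad\mathfrak q(u)\mathfrak q(v)\le\langle u,v\rangle^2\qquad\forall(u,v)\in\mathcal D. \tag{18}$$

The first inequality is immediate. If $(x,y)\in\Gamma$, then $x$ and $Zy$ are multiples of one vector of $\mathcal K^3$. So, for $(u,v)\in\Gamma-\Gamma$, the vectors $u$ and $Zv$ lie in the span of two vectors of $\mathcal K^3$. By the reverse Cauchy–Schwarz inequality, the $\mathfrak q$-Gram determinant of those two vectors is nonpositive. The same then holds for $u$ and $Zv$, which is the second inequality.

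*Step 1. The problems.* Fix orthogonal vectors $\hat u,\hat v$ with $\mathfrak q(\hat u)<0$ and $\mathfrak q(\hat v)<0$. For $0<\varepsilon<1$, put

$$M_0=I+\frac{(\hat v-\hat u)\hat u^T-\hat u\hat v^T}{\|\hat u\|^2},\qquad G=\operatorname{diag}(1,\varepsilon,\varepsilon^2),$$

and take $F(\zeta)=\varepsilon^2M_0\zeta$ and $g(\zeta)=G\zeta$. The symmetric part of $M_0$ is the projector onto $\hat u^\perp$, so the problem is monotone. Also $M_0\hat u=\hat v$.

If $(\zeta,M_0\zeta)\in\mathcal D$, the first inequality in (18) forces $\zeta\in\mathbb R\hat u$, and the second forces $\zeta=0$. Since $\mathcal D$ is a closed cone, there is $c_0$, depending only on $\hat u,\hat v$, such that

$$(\zeta+p,\ M_0\zeta+q)\in\mathcal D\ \Longrightarrow\ \|\zeta\|\le c_0\|(p,q)\|. \tag{19}$$

The conditions in Lemma 3 read

$$\varepsilon^2M_0\zeta+Gs=\delta_1,\quad-s-y=\delta_2,\quad G\zeta-x=\delta_3,\quad(x+\alpha,y)\in\mathcal D.$$

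The map $(u,v)\mapsto(G^{-1}u,\varepsilon^{-2}Gv)$ preserves $\mathcal D$. Therefore

$$\big(\zeta+G^{-1}(\alpha-\delta_3),\ M_0\zeta-\varepsilon^{-2}(\delta_1+G\delta_2)\big)\in\mathcal D.$$

By (19), $\|\zeta\|=O(\varepsilon^{-2})\|\eta\|$. The same bound holds for $x$, for $y=\varepsilon^2G^{-1}M_0\zeta-G^{-1}\delta_1-\delta_2$, and for $s$. Thus

$$\ell=O(\varepsilon^{-2}). \tag{20}$$

*Step 2. Proof of (a).* Take $\hat u=(0,1,0)$ and $\hat v=(1,0,-1)$, so that

$$M_0=\begin{bmatrix}1&1&0\\-1&0&1\\0&-1&1\end{bmatrix}.$$

Choose $\vartheta\in(0,\pi/2)$ with $1-\cos\vartheta=\varepsilon(1-\sin\vartheta)$. Evaluate $\mathcal J\phi_{\rm FB}$ at $t(\cos\vartheta\,f_1,\ \sin\vartheta\,f_1+tf_3)$ and let $t\downarrow0$. This gives the element of $\partial_B\phi_{\rm FB}(0,0)$ with

$$U=\operatorname{diag}(1-\cos\vartheta,\ 1-\cos\vartheta,\ 1),\qquad V=\operatorname{diag}(1-\sin\vartheta,\ 1-\sin\vartheta,\ 0).$$

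Take

$$\zeta=(-\varepsilon,1,0),\qquad x=(-\varepsilon,\varepsilon,0),\qquad y=-s=(\varepsilon^2,-\varepsilon^2,-1).$$

Then $Ux+Vy=0$. The only nonzero block of $W\omega$ is

$$\varepsilon^2M_0\zeta+Gs=\varepsilon^3(-1,2,0).$$

Since $\|\omega\|\ge1$, we get $\kappa^B_{\rm FB}\ge\varepsilon^{-3}/\sqrt5$. With (20), this proves (a).

*Step 3. Proof of (b).* Take $\hat u=(1,\sqrt2,-1)$ and $\hat v=(-1,\sqrt2,1)$. For $0<t\le1/3$, put

$$\varepsilon=t\,\frac{1-t^2}{1+t^2},\qquad p=(1,\sqrt2t,t^2),\qquad p'=(t^2,\sqrt2t,1).$$

Both $p$ and $p'$ lie on the boundary of $\mathcal K^3$. At a point with spectral values $\nu>0>\nu'$, the derivative of $\Pi_{\mathcal K}$ is $\operatorname{diag}(1,\nu/(\nu-\nu'),0)$ in coordinates adapted to that point. Letting the middle entry tend to $0$ or $1$ shows that $pp^T/\|p\|^2$ and $I-p'p'^T/\|p'\|^2$ belong to $\partial_B\Pi_{\mathcal K}(0)$. Let $P$ be their average.

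For $d=(1+t^2)(1,0,-1)$, direct multiplication gives

$$Pd=(1,\sqrt2\varepsilon,-t^2),\qquad Pd-d=(-t^2,\sqrt2\varepsilon,1).$$

Take

$$\zeta=\hat u,\qquad x=(1,\sqrt2\varepsilon,-\varepsilon^2),\qquad y=-s=(-\varepsilon^2,\sqrt2\varepsilon,1).$$

All blocks of $W_P\omega$ vanish except $(I-P)x+Py$. Its norm is at most $2(t^2-\varepsilon^2)\le8t^4$. Since $t\le5\varepsilon/4$, we obtain $\kappa^C_{\rm NR}\ge c\varepsilon^{-4}$. With (20), this proves (b).

In both families the inverse norms tend to infinity, so $\ell\to\infty$ by Theorem 12. ∎

**Remark 14.** In the first family, the large inverses occur for ordinary Jacobians of $E_{\rm FB}$ at points arbitrarily close to the solution. By Lemma 7,

$$\kappa^B_{\rm FB}/\kappa^B_{\rm NR}\ge c\sqrt\ell.$$

Thus two residuals of equivalent size can produce Newton matrices of different orders of conditioning.

**Remark 15.** For products of SOCs, superlinear growth in $\ell$ requires a block with $n_j\ge3$ and $\bar x_j=\bar y_j=0$. Suppose there is none, and split each $\mathcal K^2$ into two half-lines. Lemmas 4 and 5(a), applied blockwise, place the kernel of every element of $\partial\phi_{\rm FB}(\bar x,\bar y)$ in $\mathcal T$. Using (10) with $(U+V)^{-1}r$ in place of $r$ then gives $\kappa^C_{\rm FB}\le c(1+\ell)$ for every $M$.

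## 5. Conclusions

For optimization over symmetric cones, the inverse norms over Clarke's Jacobian of the FB system of (2) determine the modulus of strong regularity within a factor of three. The modulus itself is obtained exactly from two matrices.

For monotone problems over products of SOCs, strong regularity still implies nonsingularity, but the sharp orders become $\ell^{3/2}$ for the B-subdifferential and $\ell^2$ for Clarke's Jacobian. We have not optimized the constants in these two bounds. Their proof uses the rank-two structure of the SOC, and we do not determine the corresponding exponents for monotone semidefinite problems.

## Appendix

**Lemma A.1.** *Let $n\ge2$, and let $a=A(1,a')$ and $b=B(1,b')$ lie in $\operatorname{int}\mathcal K^n$, with $a\circ b\in\mathcal K^n$ and $\|a'\|\ge\|b'\|$. There are adapted coordinates and a matrix $R=\operatorname{diag}(\rho_1,\rho_2I,\rho_3)$, with $0<\rho_1\le\rho_2\le\rho_3$, such that*

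$$a\circ u+b\circ v=0\ \Longrightarrow\ \|R^{-1/2}u\|^2+\|R^{1/2}v\|^2\le-160\langle u,v\rangle.$$

*Proof.* Choose orthonormal $e_1,e_2$ with $a'=te_1$ and $b'=se_1+\tau e_2$, where $\sqrt{s^2+\tau^2}\le t<1$. If $n=2$, set $\tau=0$ and omit $e_2$. Use the coordinates adapted to $e_1$, put $f_2=(0,e_2)$, and define

$$a_1=1+t,\qquad a_3=1-t,\qquad b_1=1+s,\qquad b_3=1-s.$$

The condition $a\circ b\in\mathcal K^n$ becomes

$$\tau^2\le(1+ts)^2-(t+s)^2=a_1a_3b_1b_3. \tag{A.1}$$

Set $\rho_2=B/A$ and $\rho_i=\rho_2b_i/a_i$ for $i=1,3$. These numbers are in the required order because $s\le t$.

We have

$$L_a=A\operatorname{diag}(a_1,I,a_3),\qquad L_b=B\Big(\operatorname{diag}(b_1,I,b_3)+\frac{\tau}{\sqrt2}\big[(f_1+f_3)f_2^T+f_2(f_1+f_3)^T\big]\Big).$$

Hence $R^{-1/2}L_a^{-1}L_bR^{-1/2}=I+X$, where $X=pf_2^T+f_2q^T$ and

$$p=\sum_{i=1,3}\frac{\tau f_i}{\sqrt{2a_ib_i}},\qquad q=\sum_{i=1,3}\frac{\tau a_if_i}{\sqrt{2a_ib_i}}.$$

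The symmetric part of $X$ has norm $m=\|p+q\|/2$, so

$$m^2=\frac{\tau^2}{8}\sum_{i=1,3}\frac{(1+a_i)^2}{a_ib_i}.$$

*Case 1: $t\ge1/2$.* By (A.1),

$$m^2\le\frac{(1+a_1)^2a_3b_3+(1+a_3)^2a_1b_1}{8}=\frac{8-6t^2+2st^3}{8}\le1-\frac{t^2}{2}\le\frac78.$$

*Case 2: $t\le1/2$.* Here $\tau^2\le1/4$, $(1+a_i)^2/a_i\le9/2$, and $1/b_1+1/b_3\le8/3$. Thus $m^2\le3/8$.

In both cases $m\le15/16$. The corresponding coordinates of $p$ and $q$ have the same sign, and both vectors are orthogonal to $f_2$. Therefore

$$\|X\|=\max\{\|p\|,\|q\|\}\le2m\le2.$$

Finally, put $k=R^{1/2}v$, so that $R^{-1/2}u=-(I+X)k$. Then

$$-\langle u,v\rangle=\langle k,(I+X)k\rangle\ge\|k\|^2/16,\qquad\|R^{-1/2}u\|^2+\|R^{1/2}v\|^2\le10\|k\|^2.$$

The two inequalities give the result. ∎
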